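# Nash Convergence of Gradient Ascent with Self-Tuning Learning Rates beyond 2×2 Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling and Veloso (2001) proved that the WoLF ("Win or Learn Fast") learning rate makes gradient ascent converge to a Nash equilibrium in 2×2 games. Their theorem needs infinitesimal steps and players who already know an equilibrium. We give two rules that take finite steps and use only the player's own exact gradient. With the first, play converges from every start, at a geometric rate, in every nondegenerate general-sum 2×n game. The opponent may use any learning rates bounded away from zero and infinity. The second rule applies to two-player games of any size, against an opponent with a constant rate. In almost every game, it makes an equilibrium locally exponentially stable whenever any choice of learning rates can stabilize it, and an eigenvalue test identifies these equilibria. We also show that no fixed range of small rates suffices in all nondegenerate 2×3 games, and that the global theorem cannot extend to 3×3 games.

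## 1. Introduction

An agent that learns among other learners faces an environment that reacts to its own adjustments. Even in a repeated matrix game, play may then never settle. We ask how much of this problem a gradient learner can solve by controlling only the length of its steps.

Fictitious play is the classical learning rule. Berger (2005) proved that its empirical frequencies approach equilibrium in nondegenerate 2×n games, although the strategies actually played need not converge. Random search procedures approach equilibrium in much greater generality (Foster & Young, 2006), but they give up local improvement.

For gradient ascent, Singh, Kearns, and Mansour (2000) proved convergence of average payoffs in 2×2 games. Bowling and Veloso (2001) obtained convergence of the strategies by varying the learning rate. The Nash convergence analyses of several successors also concern 2×2 games (Banerjee & Peng, 2003; Bowling, 2004; Zhang & Lesser, 2010).

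Larger classes have been reached by changing the direction of the step. Song, Wang, and Zhang (2019) forecast the opponent's strategy from the opponent's gradient. They prove convergence with finite steps in 2×2 games, positive semi-definite games, and strategically zero-sum 2×n games. Optimistic methods converge in further structured classes (Anagnostides et al., 2022). Patris and Panageas (2024) run them on a sequence of modified games to approximate equilibria of rank-one games, which include 2×n games up to strategic equivalence.

We keep the ordinary projected gradient step and let one player tune a positive scalar rate from its own exact gradients. Section 2 reviews the setting and Section 3 gives our rules. Section 4 proves global geometric convergence in all nondegenerate 2×n games. Section 5 determines, for almost every two-player game, which equilibria learning rates can stabilize locally, and shows that one rule stabilizes all of them against a constant-rate opponent. Section 6 discusses why the restrictions are needed.

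## 2. Gradient Ascent

We first fix notation and recall the theorem that we will strengthen.

### 2.1 Repeated Matrix Games

The row and column players have $m\times n$ payoff matrices $R,C$ and mixed strategies $\alpha,\beta$. We write $\beta(j)$ for the weight on column $j$.

A game is *nondegenerate* if no strategy that uses $s$ actions has more than $s$ pure best responses. Almost every game is nondegenerate. At an equilibrium of such a game the two supports have equal size, and unused actions earn strictly less than used ones (von Stengel, 2002).

### 2.2 The Gradient Update

With positive learning rates $\ell_k$ and $\eta_k$, the players update simultaneously:
$$\alpha_{k+1}=\Pi(\alpha_k+\ell_kR\beta_k),\qquad \beta_{k+1}=\Pi(\beta_k+\eta_kC^{\top}\alpha_k).\tag{1}$$
Here $\Pi$ is Euclidean projection onto the simplex. Given a payoff vector $h$ and a rate $\eta$, the new weights are
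$$\max\{\beta(j)+\eta h_j-\nu,\,0\},\tag{2}$$
where $\nu$ makes them sum to one. If $\beta$ is supported within a set $S$, summing (2) gives
$$\eta\operatorname{mean}_{j\in S}h_j\le\nu\le\eta\max_jh_j.\tag{3}$$
So a best response never loses weight, and an action outside $S$ that earns at most the mean over $S$ stays unused.

When $m=2$, we let $\alpha\in[0,1]$ be the weight on the first row. Put $a_j=r_{1j}-r_{2j}$ and $h_j(\alpha)=\alpha c_{1j}+(1-\alpha)c_{2j}$. The row player's gradient is $g_k=a\cdot\beta_k$. Absorbing a factor $1/2$ into its rate, we write
$$\alpha_{k+1}=\operatorname{clip}_{[0,1]}(\alpha_k+\ell_kg_k),\qquad\beta_{k+1}=\Pi(\beta_k+\eta_kh(\alpha_k)).\tag{4}$$

### 2.3 Convergence of WoLF-IGA

In WoLF-IGA each player selects an equilibrium strategy beforehand. It uses a rate $\ell_{\min}$ when its current strategy outperforms that one, and a larger rate $\ell_{\max}$ otherwise. Both rates multiply an infinitesimal step.

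**Theorem 1 (Bowling & Veloso, 2001).** *In every 2×2 game, the strategies of two WoLF-IGA players converge to a Nash equilibrium.*

## 3. Self-Tuning Learning Rates

Our rules regard a player as losing when its gradient is growing. For two actions this is essentially the criterion of Banerjee and Peng (2003). We add a counter that slows the player whenever its oscillations fail to shrink.

Reducing a rate at sign changes goes back to Kesten (1958), and retuning a gain until a system stabilizes is familiar in adaptive control (Mårtensson, 1985). Leslie and Collins (2003) used separated time scales to reach smoothed equilibria.

**ST-WoLF (two actions).** Divide time into *swings*. A new swing begins whenever $g_k$ is nonzero and opposite in sign to the most recent nonzero gradient. The *peak* of a swing is its largest $|g_k|$.

The player keeps a counter $w$, starting at any integer $w_0\ge1$. When a swing begins, it compares the last two completed swings, if there are two. It adds one to $w$ if the later peak exceeds half the earlier one. With $g_{-1}=g_0$, its rate is
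$$\ell_k=\begin{cases}1/w&\text{if }g_k(g_k-g_{k-1})>0\quad\text{(losing)},\\ 1/w^2&\text{otherwise}\quad\text{(winning)}.\end{cases}$$

**Graded WoLF (any number of actions).** Let $v_k$ list the payoffs of the rows in the support of $\alpha_k$, minus their mean. The counter starts at any integer $w_0\ge2$. After one iteration at rate $w^{-6}$, the player alternates two kinds of blocks.

- A *measuring block* has $w^3$ iterations at rate $w^{-6}$. It records the peak $P=\max\|v_k\|$.
- A *damping block* has $w^6$ iterations at rate $w^{-6}(1+\phi_k)$, where
$$\phi_k=\operatorname{clip}_{[-1/2,\,1/2]}\frac{w\,(\|v_k\|^2-\|v_{k-1}\|^2)}{P^2},$$
and $\phi_k=0$ if $P=0$.

If the peak measured after a damping block exceeds half the peak measured before it, the player adds one to $w$ and starts a fresh measuring block.

## 4. Analysis of ST-WoLF

Our main result is the following.

**Theorem 2.** *Consider a nondegenerate 2×n game, or any 2×2 game. Let the row player follow ST-WoLF, and let the column player use arbitrary rates in an interval $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$. Then from every start the strategies converge to a Nash equilibrium.*

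*The counter is bounded by a constant depending only on the game, $w_0$, $\eta_{\min}$ and $\eta_{\max}$. In a nondegenerate game the distance to the limit is $O(\rho^k)$, where $\rho<1$ depends only on the same data. The implied constant may depend on the trajectory.*

The row player need not know the interval, and the column rates may be chosen adversarially within it.

Assume until Section 4.4 that the game is nondegenerate. Then every $a_j$ is nonzero, every $\alpha$ has at most two best responses, and $0$ and $1$ have only one each. Two best responses cannot have identical payoff functions. If they did, the interval on which they are best would begin at $0$ or at a triple tie. Hence only finitely many $\alpha$, all in $(0,1)$, have two best responses. We call them *breakpoints*.

Call $r>0$ *admissible* if the intervals $[z-3r,z+3r]$ around the breakpoints are disjoint, lie in $(0,1)$, and on each the two columns tied at $z$ strictly beat all others. Every small $r$ is admissible. The first lemma shows that the column player keeps up with a slow opponent.

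**Lemma 1.** *For each admissible $r$ there is an $N$, depending only on $r$, the game and $\eta_{\min}$, with the following property. Suppose $|\alpha_{k+1}-\alpha_k|\le r/(2N)$ for $k\ge k_0$. Then for $k\ge k_0+N$:*

1. *if $\alpha_k$ is within $2r$ of a breakpoint, $\beta_k$ uses only the two columns tied there;*
2. *if $\alpha_k$ is at least $r$ from every breakpoint, $\beta_k$ is the pure best response to $\alpha_k$.*

**Proof.** Suppose every column in a set $T$ earns at least $\sigma$ more than every other column. Let $\bar h$ be the midpoint of this gap. If $\nu\ge\eta\bar h$ in (2), each weight outside $T$ falls by at least $\eta\sigma/2$ or to zero. Otherwise each weight in $T$ rises by at least $\eta\sigma/2$. After $N=\lceil2/(\eta_{\min}\sigma)\rceil$ such steps, no weight remains outside $T$.

By compactness, one $\sigma>0$ works for the two leading columns on each $[z-3r,z+3r]$, and for the best response at all points at least $r/2$ from the breakpoints. The $N$ iterates before $\alpha_k$ are within $r/2$ of it, so both claims follow. ∎

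At a breakpoint $z$, let $i$ be the best response just to the left and $j$ the one just to the right. Their slopes satisfy $h_j'>h_i'$. Put $x_k=\alpha_k-z$ and $\theta=(a_i-a_j)(h_j'-h_i')/2$. While $\beta$ uses only these columns and $\alpha$ is interior, (4) becomes
$$x_{k+1}=x_k+\ell_kg_k,\qquad g_{k+1}=\operatorname{clip}(g_k-\theta\eta_kx_k),\tag{5}$$
with clipping to the interval between $a_i$ and $a_j$. The numbers $\kappa_k=|\theta|\eta_k$ lie between $\kappa_-=|\theta|\eta_{\min}$ and $\kappa_+=|\theta|\eta_{\max}$.

The gradient can vanish or change sign here in two cases:

- $a_i<0<a_j$, so that $\theta<0$, and we call $z$ *repelling*;
- $a_i>0>a_j$, so that $\theta>0$, and we call $z$ *attracting*.

Changing the signs of both $x$ and $g$ preserves the form of (5) and the rule. We may therefore take any given swing to be positive.

### 4.1 The Breakpoint Is Repelling

**Lemma 2.** *In a run of steps obeying (5) with $\theta<0$ and $\ell_k\kappa_k\le1$, at most one step starts a new swing.*

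**Proof.** If $g_{s-1}\le0<g_s$, then $\kappa_{s-1}x_{s-1}>|g_{s-1}|$. Hence $x_s\ge(1-\ell_{s-1}\kappa_{s-1})x_{s-1}\ge0$. The region $x\ge0$, $g>0$ is invariant. ∎

### 4.2 The Breakpoint Is Attracting

This is the case in which the two different rates matter.

**Lemma 3.** *Suppose (5) holds with $\theta>0$ through two consecutive completed swings, including the steps into and out of them. If the first has counter $w$ and peak $M$, the second has peak at most $cM/\sqrt w$, where $c$ depends only on $\kappa_\pm$.*

**Proof.** Consider a positive swing on iterations $s,\dots,e$, with counter $w$ and peak $M$. The sign changes at its ends give $x_s\le x_{s-1}<0$ and $x_e>0$. Also, $x$ is nondecreasing from $s$ to $e+1$. With $X=|x_s|$, we claim that
$$x_{e+1}\le(3+1/\kappa_-)\,M/w,\tag{6}$$
$$M\le\bigl(2\kappa_++\sqrt{2\kappa_+w}\bigr)X.\tag{7}$$
The lemma follows by applying (6) to the first swing and (7) to the second, whose counter is at most $2w$.

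For (6), note that each step raises $x$ by at most $M/w$. We are done if $x_e<M/w$. Otherwise let $t$ be the first iteration of the swing with $x_t\ge M/w$, so that $x_{t+1}\le3M/w$. For $t<k\le e$ we have
$$0\le g_k\le g_{k-1}-\kappa_-M/w.$$
There are thus at most $w/\kappa_-$ such iterations. The player is winning at each, so each adds at most $M/w^2$ to $x$. This proves (6).

For (7), put $d=\kappa_+X$. Then $g_k-g_{k-1}\le d$ for $s\le k\le e$. Let $p$ be the first iteration with $g_p=M$. Since $g_p>g_{p-1}$, we have $x_{p-1}<0$.

For $s\le k\le p$ it follows that $x_{k-1}<0$, and $g_{k-1}$ is below the upper clipping level. So $g_k>g_{k-1}$ and the player is losing. If $p\le s+1$, then $M\le2d$. Otherwise,
$$g_{p-2}^2\le2d\sum_{k=s}^{p-2}g_k=2dw\,(x_{p-1}-x_s)\le2\kappa_+wX^2.$$
The first inequality sums $g_s^2\le2dg_s$ and $g_k^2-g_{k-1}^2\le2dg_k$. Since $M\le g_{p-2}+2d$, (7) follows. ∎

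### 4.3 Combining the Cases

We next show that the tuning stops by itself.

**Lemma 4.** *The counter is bounded as stated in Theorem 2.*

**Proof.** Fix an admissible $r$ and its $N$. Choose an integer $\bar w\ge w_0$ so large that $\max_j|a_j|/\bar w\le r/(2N)$, that $\kappa_+\le\bar w$ at every repelling breakpoint, and that $c/\sqrt{\bar w}\le1/2$ at every attracting one.

Suppose the counter reaches $\bar w$ at iteration $k_0$. Lemma 1 applies from $k_1=k_0+N$ on, and the counter at $k_1$ is at most $\bar w+N$.

Consider a later step that starts a swing. Its endpoints cannot both be at least $r$ from every breakpoint, since $g$ would then be unchanged. Both therefore lie in some $U_z=[z-2r,z+2r]$, and $z$ must be attracting or repelling.

When $r\le|\alpha_k-z|\le3r$, the column strategy is the pure best response. So $\alpha$ moves toward an attracting $z$ and away from a repelling $z$, by at most $r/2$. Thus an attracting $U_z$ is never left, and a repelling $U_z$ is never entered from outside.

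By Lemma 2, at most one swing after $k_1$ starts near a repelling breakpoint. All others start in a single attracting $U_z$. By Lemma 3, only the first two of those starts can raise the counter. Hence $w\le\bar w+N+3$. ∎

**Lemma 5.** *The strategies either reach a pure equilibrium in finite time and stay there, or converge to an equilibrium at an attracting or repelling breakpoint.*

**Proof.** The counter is eventually constant. If there are finitely many swings, $\alpha_k$ is eventually monotone and converges.

Otherwise the peaks eventually halve, so $g_k\to0$ and the steps of $\alpha$ vanish. Since every $a_j\ne0$, Lemma 1 shows that for each admissible $r$, $\alpha_k$ is eventually within $r$ of a breakpoint. As the steps vanish, it is eventually always the same breakpoint. So $\alpha_k$ has a limit $\alpha^*$ in both cases, and Lemma 1 applies.

If $\alpha^*$ is not a breakpoint, $\beta_k$ is eventually its pure best response $j$. The gradient is then $a_j\ne0$, and the rates are bounded below. So $\alpha$ reaches its own best response in finite time.

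If $\alpha^*$ is a breakpoint, it is interior, and eventually $g_k=(\alpha_{k+1}-\alpha_k)/\ell_k\to0$. The two tied columns therefore have $a_ia_j<0$. The strategy $\beta_k$ converges to their unique mixture with $a\cdot\beta=0$, which forms an equilibrium with $\alpha^*$. ∎

**Lemma 6.** *The convergence is geometric, as stated in Theorem 2.*

**Proof.** We need only consider a limit at a breakpoint. Eventually (5) holds without clipping and $\beta_k$ is an affine function of $g_k$. We may assume that $(x_k,g_k)$ is never zero from then on. By Lemma 4 all rates lie in a fixed compact subset of $(0,\infty)$, so the constants below are uniform.

Suppose the breakpoint is attracting. Then
$$x_kg_{k+1}-g_kx_{k+1}=-(\kappa_kx_k^2+\ell_kg_k^2).$$
Each step therefore turns $(x,g)$ clockwise through an angle in $[\varphi,\pi)$, for a fixed $\varphi>0$. A swing stays in a closed half-plane, so its length is at most $1+\pi/\varphi$. The peaks eventually halve, so $g_k$ decays geometrically. So does $x_k=(g_k-g_{k+1})/\kappa_k$.

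Suppose it is repelling. Then $x_kg_k<0$, since otherwise $|x|+|g|$ would never decrease again. Each step thus keeps both signs or reverses both. In either case (5) places $|x_k|/|g_k|$ between $\ell_k$ and $1/\kappa_k$.

Hence there are constants $q\in(0,1)$ and $b$ such that $|g_{k+1}|\le q|g_k|$ within a swing, and $|g_{k+1}|\le b|g_k|$ between swings. Eventually, a swing of length $L$ and peak $M$ is followed by a peak of at most $\min\{1/2,bq^{L-1}\}M$. There is a $\rho\in[q,1)$ for which this is at most $\rho^LM$ for all $L\ge1$. Thus $g_k$ and $x_k$ are $O(\rho^k)$. ∎

### 4.4 Both Players Have Two Actions

It remains to treat degenerate 2×2 games. If some $a_j=0$, there is only one swing. Otherwise $h_1-h_2$ vanishes at an endpoint and never changes sign. Then $\beta$ and $g$ are monotone, and there are at most two swings.

In both cases the counter never changes and $\alpha$ is eventually monotone. So $h_1(\alpha_k)-h_2(\alpha_k)$ eventually keeps one weak sign, and $\beta$ converges too. Along a subsequence the rates have positive limits. The limiting strategies are therefore a fixed point of (4) with positive rates, which is an equilibrium. With Lemmas 4–6, this proves Theorem 2.

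The rule also works in self-play.

**Corollary 1.** *If both players in a 2×2 game follow ST-WoLF, the column player using the gradient $h_1-h_2$, their strategies converge to a Nash equilibrium.*

**Proof.** By Theorem 2 it suffices to show that the column counter $\tilde w$ stays bounded. Suppose not. Then both players have infinitely many swings, and (5) holds with $x$ clipped as well. Lemma 2 is unaffected by this clipping and $\eta_k\to0$, so $\theta>0$.

Repeat the proof of (7). For $s<k<p$ we have $x_{k-1}\le x_k<0$, so the column player is winning. The first two increments of $g$ are at most $\theta X/\tilde w$, and the later ones are at most $\theta X/\tilde w^2$. The same summation gives
$$M\le(4\theta+\sqrt{2\theta w})X/\tilde w=O(X\sqrt w/\tilde w).$$

The substitution $(x,g)\mapsto(g,-\theta x)$ exchanges the players, and their swings begin alternately. The next column swing therefore has peak $O(M\sqrt{\tilde w}/w)=O(X/\sqrt{\tilde w})$. Since $X$ is at most a constant times the current column peak, the column peaks halve once $\tilde w$ is large. The counter then stops growing, a contradiction. ∎

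## 5. Analysis of Graded WoLF

We now allow any $m$ and $n$. Call an equilibrium *stabilizable* if, for every neighborhood $U$ of it, each sufficiently close start admits positive rates that keep play in $U$ and make it converge to the equilibrium. These rates may be chosen for both players with full knowledge of the game.

Let the equilibrium $(\alpha^*,\beta^*)$ have supports $S$ and $T$. Let $E_S$ and $E_T$ be the vectors on these supports whose entries sum to zero. Define $A:E_T\to E_S$ and $B:E_S\to E_T$ by applying $R_{ST}$ and $C_{ST}^\top$, respectively, and subtracting the mean. Put $K=AB$. For a pure equilibrium, $K$ has no eigenvalues.

**Theorem 3.** *In almost every $m\times n$ game, the following are equivalent for each Nash equilibrium.*

*(a) It is stabilizable.*

*(b) Every eigenvalue of $K$ is real and negative.*

*(c) If the row player follows Graded WoLF and the column player uses any constant rate $\eta>0$, it is locally exponentially stable. That is, for some $b$ and $\rho<1$, from every sufficiently close start the distance to it after $k$ steps is at most $b\rho^k$ times the initial distance.*

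Conditions like (b) also arise for optimistic methods (de Montbrun & Renault, 2022; Hadiji & Sachs, 2026). Here the step direction is unchanged and the rate alone supplies the damping.

We prove the theorem for nondegenerate games in which the eigenvalues of each $K$ are nonzero and satisfy
$$2\sqrt{\lambda_j}\pm\sqrt{\lambda_i}\pm\sqrt{\lambda_l}\ne0\qquad\text{for all }j\text{ and all }i\ne l.\tag{8}$$
Taking $j=i$ shows that they are distinct. The product of the expressions in (8) is a nonzero symmetric polynomial in the eigenvalues, and hence a nonzero polynomial in $K$. For each pair of equal-sized supports, $A$ and $B$ range freely as the game varies. The excluded games therefore have measure zero.

Near the equilibrium, unused actions stay unused by (3). From a close enough start, the first step of (c) removes all weight outside $S$ and $T$, as in the proof of Lemma 1. This settles pure equilibria. For mixed ones put $u=\alpha-\alpha^*$ and $v=A(\beta-\beta^*)$. This $v$ is the vector used by Graded WoLF. Nearby play on the supports obeys
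$$u_{k+1}=u_k+\ell_kv_k,\qquad v_{k+1}=v_k+\eta_kKu_k.\tag{9}$$
Clearly (c) implies (a). We treat the other implications in turn.

### 5.1 Some Eigenvalue Is Positive or Non-Real

**Lemma 7.** *If (b) fails, there are arbitrarily small initial states from which (9) does not converge to zero under any positive rates.*

**Proof.** Let $\lambda$ be an offending eigenvalue. Applying a left eigenvector to (9) gives scalars that update by $U'=U+\ell V$ and $V'=V+\eta\lambda U$. If $\lambda>0$, start with $U,V>0$. Both then increase forever.

Otherwise take $\operatorname{Im}\lambda>0$. Since $\lambda$ is not real, every complex pair $(U,V)$ comes from a real state. Put $I=\operatorname{Im}(\bar UV)$ and $J=\operatorname{Im}(\lambda U\bar V)$. Expanding gives
$$I'=I+\eta|U|^2\operatorname{Im}\lambda+\ell\eta J,\qquad J'=J+\ell|V|^2\operatorname{Im}\lambda+\ell\eta|\lambda|^2I.$$
Start with a small $U>0$ and $V=U\sqrt\lambda$, taking the root in the upper half-plane. Then $I$ and $J$ are positive and never decrease. ∎

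So (a) implies (b).

### 5.2 All Eigenvalues Are Negative

The next proof uses damping feedback in the spirit of Jurdjevic and Quinn (1978), with a standard normal-form correction to the energy.

**Lemma 8.** *Assume (b), and run (9) with Graded WoLF and $\eta_k=\eta$. There is a $\bar w$, independent of the state, such that for $w\ge\bar w$ the peak measured after a damping block is at most half the peak $P$ measured before it.*

**Proof.** If $P=0$, the state is zero. Otherwise put $\tau=w^{-3}$, $p=u/(\tau wP)$, $y=v/(wP)$ and $\xi=(p,y)$. Then
$$p_{k+1}=p_k+\tau(1+\phi_k)y_k,\qquad y_{k+1}=y_k+\tau\eta Kp_k.$$
In measuring blocks $\phi_k=0$. In damping blocks $\phi_k$ is the clipped value of $(\|y_k\|^2-\|y_{k-1}\|^2)/\tau$. All constants below depend only on $\eta K$.

A measuring block is Euler's method over unit time for the *free flow* $\dot p=y$, $\dot y=\eta Kp$. Since $K$ is invertible, $\max_{[0,1]}\|y\|$ along this flow is a norm of the initial state. For large $w$, the peak of $\|y\|$ in a measuring block is therefore comparable to $\|\xi\|$ at either end of the block. The first peak is $1/w$, so the damping block starts with $\|\xi\|=O(1/w)$. It suffices to show that it ends with $\|\xi\|=o(1/w)$.

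Take coordinates in a basis of unit eigenvectors of $\eta K$, with eigenvalues $-\omega_j^2$. The free flow conserves $H_j=\omega_j^2p_j^2+y_j^2$ and $H=\sum_jH_j$. Differentiating along that flow, define the quadratic forms
$$Q=\tfrac{d}{dt}\|y\|^2,\qquad D=\tfrac{d}{dt}\sum_jy_j^2=-\nabla H\cdot(y,0).$$
They may differ because the basis need not be orthogonal.

Along the free flow, $D$ is a sum of sinusoids with frequencies $2\omega_j$ and amplitudes $\omega_jH_j$. The difference $Q-D$ has only the frequencies $|\omega_i\pm\omega_l|$ with $i\ne l$. By (8), the quartic form $F=-QD$ has time average
$$\bar F=-\tfrac12\sum_j\omega_j^2H_j^2,$$
which is negative definite.

The free flow acts as a bounded linear group on quartic forms. Its generator is therefore diagonalizable, and time averaging projects onto the generator's kernel along its range. So there is a quartic form $G$ with $\dot G=\bar F-F$. Put $W=H+G$. On a fixed small ball, $W$ is comparable to $\|\xi\|^2$.

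In that ball, $\xi_k-\xi_{k-1}=O(\tau\|\xi_k\|)$. During damping the clipping is thus inactive and $\phi_k=Q(\xi_k)+O(\tau\|\xi_k\|^2)$. Taylor's formula gives, on a small enough ball,
$$W_{k+1}-W_k=\tau\bar F(\xi_k)+O(\tau\|\xi_k\|^6+\tau^2\|\xi_k\|^2)\le-2c_1\tau W_k^2+c_2\tau^2W_k,$$
with $c_1,c_2>0$.

Let $w$ be large. While $W_k\ge w^{-5/2}$, the right side is at most $-c_1\tau W_k^2$, so $1/W$ grows by at least $c_1\tau$ per step. Once $W$ is below $w^{-5/2}$, it stays below $2w^{-5/2}$. In particular, $\xi$ stays in the ball. Since $c_1\tau w^6=c_1w^3>w^{5/2}$, the threshold is crossed during the block. The block ends with $\|\xi\|=O(w^{-5/4})$, as required. ∎

The counter therefore never exceeds $\max\{w_0,\bar w\}$. Blocks have bounded length, and the state grows by at most a bounded factor over each. Since $v_{k+1}-v_k=\eta Ku_k$, each measured peak is comparable to the norm of the state at the start of its block. Successive peaks halve, with a bounded number of exceptions. Hence (9) decays exponentially, uniformly in the initial state.

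From a close enough start, this trajectory stays where (9) agrees with (1). So (b) implies (c), and Theorem 3 is proved.

## 6. Discussion

Theorem 2 changes the WoLF rule, assumes nondegeneracy when $n>2$, and limits one player to two actions. We show why each is needed.

### 6.1 Why Tune the Rates?

Consider the game
$$R=\begin{pmatrix}-1&1&9\\0&0&0\end{pmatrix},\qquad C=\begin{pmatrix}1&-1&\frac12-\delta\\-1&1&-\frac12-\delta\end{pmatrix}.$$
For $\delta>0$ it is nondegenerate. It is a matching pennies game with an added, slightly dominated column, a device similar to that of Hofbauer and Sandholm (2011). For $\delta=0$ it is degenerate.

**Proposition 1.** *For every $\Lambda\ge1$ there is a $\delta_0>0$ with the following property. Let $0\le\delta\le\delta_0$, and let all rates in (4) lie in $[\eta,\Lambda\eta]$, where $0<\Lambda\eta\le1/100$. Then play does not converge from any start with $\alpha>3/4$ and $g>0$.*

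So for any fixed $\ell_{\min}$ and $\ell_{\max}$, the original WoLF rule fails in some nondegenerate 2×3 game at every small step size. The case $\delta=0$ covers all $\Lambda$ at once. Taking $w_0\ge100$, it shows that Theorem 2 is false without nondegeneracy.

**Proof.** Put $x=\alpha-1/2$, so that $h=(2x,-2x,x-\delta)$. From (2) and (3) we obtain three facts.

- (i) If $\beta(3)=0$ and $x\le\delta$, then $\beta(3)$ stays zero and $g$ changes by $-4\eta_kx$, with clipping to $[-1,1]$.
- (ii) If $\beta(2)=0$ and $x\ge\delta/7$, then $\beta(2)$ stays zero and $g$ changes by $-5\eta_k(x+\delta)$, with clipping at $-1$.
- (iii) If $\beta+\frac{\eta_k}{3}(5x+\delta,\ \delta-7x,\ 2x-2\delta)$ is nonnegative, it is the next strategy, and $g$ changes by $2\eta_k(x-3\delta)$. Call this a *free* step. Otherwise each negative coordinate of this vector is zero in the next strategy.

Start with $x>3\delta$ and $g>0$. We show that play reaches $g<-1/4$ and then returns to this condition, which rules out convergence.

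*First stage.* Free steps raise $g$, do not lower $x$, and drain $\beta(2)$. The first non-free step makes $\beta(2)=0$. By (ii), $g$ then becomes negative, and $x$ falls until $x<\delta/7$. At that moment $g=10\beta(3)-1<0$, so $\beta(1)-\frac52\beta(3)>0.65$.

*Second stage.* Free steps now lower $g$ and $\beta(3)$, do not raise $x$, and do not lower $\beta(1)-\frac52\beta(3)$. The first non-free step therefore makes $\beta(3)=0$. It moves $\beta$ by at most $\eta_k\|h\|\le0.02$. So $\beta(1)>0.63$ and $g<-1/4$.

*Third stage.* Now (i) applies, and $g$ changes by at most $2\Lambda\eta$ per step. For at least $1/(16\Lambda\eta)$ steps we have $g\le-1/8$. Put $\epsilon=1/(256\Lambda)$ and require $\delta_0\le\epsilon$. These steps bring $x$ to $-\epsilon$ or below, where it stays until $g>0$.

Then $x$ rises, and $g$ is nondecreasing until $x\ge0$. Let $\gamma$ be the value of $g$ at that time. At least $\epsilon/(2\Lambda\eta\gamma)$ of the rising steps start with $x\le-\epsilon/2$. Each raises $g$ by at least $2\eta\epsilon$, unless $g$ reaches $1$. Hence $\gamma\ge\gamma_0:=\epsilon/\sqrt\Lambda$.

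*Fourth stage.* While $0\le x\le3\delta$, we have $\|h\|\le9\delta$, so $g$ changes by at most $90\Lambda\eta\delta$ per step. As long as $g\ge\gamma_0/2$, at most $1+6\delta/(\eta\gamma_0)$ steps are needed to reach $x>3\delta$. Over these steps $g$ changes by at most $\delta+540\Lambda\delta^2/\gamma_0$. This is below $\gamma_0/2$ when $\delta_0$ is small, so the cycle closes. ∎

### 6.2 Why Two Actions?

In larger games a global theorem fails for every way of choosing the rates. The example uses the six-step cycle of Shapley (1964), with heavy penalties off the cycle.

**Proposition 2.** *For all $m,n\ge3$ there is a nonempty open set of $m\times n$ games with the following property. Some closed set of strategy pairs has nonempty interior, contains no equilibrium, and is never left by (1), whatever the rates.*

**Proof.** Choose actions $s_0,\dots,s_5$, indexed modulo 6, with the even ones rows and the odd ones columns. Against $s_i$, let $s_{i+1}$ earn $1$, let $s_{i-1}$ earn $0$, and let all other actions earn $-10$. Against an action outside the cycle, let cycle actions earn $0$ and the others $-10$. Consider any sufficiently small perturbation of this game.

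Let $b_i$ be the mixture of $s_{i-2}$ and $s_i$ against which $s_{i-1}$ and $s_{i+1}$ tie. Its weight on $s_i$ is close to $11/12$. Let $Y_i$ be the simplex of strategies with at least that weight on $s_i$.

Against a point of $Y_i$, write $f_+$ and $f_-$ for the payoffs of $s_{i+1}$ and $s_{i-1}$, and $f_o$ for the payoff of any other action. Then
$$0\le f_+-f_-<f_--f_o,\qquad\text{with }f_+=f_-\text{ only at }b_i.\tag{10}$$
It suffices to check the vertices. Before perturbation they give $f_o<-9$, and $(f_+,f_-)$ is one of $(1,0)$, $(\frac1{12},\frac1{12})$, $(\frac{11}{12},-\frac{10}{12})$ and $(\frac{11}{12},0)$. By linearity, on the segment $[s_{i-1},b_{i+1}]$ the action $s_i$ is a best response and $s_{i-2}$ is not.

Let $Z_i$ consist of the pairs in which one player, the leader, is in $Y_i$, and the other, the follower, is in $Y_{i-1}\cup[s_{i-1},b_{i+1}]$. The union of the $Z_i$ is closed and has nonempty interior.

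In $Z_i$ the action $s_i$ is a best response, so the leader stays in $Y_i$ by (3). A follower on the edge $[s_{i-1},s_{i+1}]$ stays on it by (3) and (10).

Now consider a follower in $Y_{i-1}$ with rate $\eta$. If $\nu\le\eta f_-$, it stays in $Y_{i-1}$. Otherwise only $s_{i+1}$ can gain weight, and it gains at most $\eta(f_+-f_-)$. Any third action that kept positive weight would lose more than this, by (10). So the follower lands on the edge. In all cases the next pair lies in $Z_i\cup Z_{i+1}$.

Finally, suppose a pair in $Z_i$ is an equilibrium. The follower uses $s_{i-1}$, so the leader is at $b_i$ and uses $s_{i-2}$. This forces the follower to be at $b_{i-1}$, which uses $s_{i-3}$. By (10), that action is not a best response, a contradiction. ∎

## 7. Conclusion

A scalar learning rate, tuned from one player's own gradient, gives global geometric convergence in every nondegenerate 2×n game, against any opponent rates bounded away from zero and infinity. No choice of rates gives such a guarantee when both players have three or more actions. In almost every two-player game, an eigenvalue test decides which equilibria can be stabilized locally, and Graded WoLF stabilizes all of them against a constant-rate opponent. Both results assume exact gradients, and we have not analyzed sampled payoffs.
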